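# A Critical Proxy Width for Learning Rate Transfer in Sketched Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Can many narrow proxies replace one wide proxy when a learning rate is transferred? We answer this for gradient descent (GD) in Gaussian sketched linear regression. A tuner sees the loss landscapes of $m$ independent proxies of width $n$ and must find the learning rate that is optimal for $T$ steps at infinite width. For fixed $T$, width one suffices: the error $(mn)^{-1/2}$ of a single proxy of width $mn$ is attainable. For growing $T$ and eigenvalues decaying like $k^{-\alpha}$, there is a critical width of order $(T/\log T)^{1/\alpha}$. Above it, an explicit rule attains the minimax error $(mn)^{-1/2}$ for every $m$ when the source exponent $\rho$ is below 2, and loses at most a fixed power of $T$ otherwise. Below it, no rule using polynomially many proxies has error smaller than $T^{-1-\varepsilon}$. Existing fast-transfer guarantees for this problem require width $n\gg T^2$.

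## 1. Introduction

Hyperparameter (HP) transfer [4] tunes a narrow proxy and reuses the result in a wide model. Ghosh et al. [3] measure its quality by how quickly the tuned HP and the tuned loss converge with width. For the GD learning rate in sketched linear regression, the paper [1] proves that the optimum of a width-$n$ proxy is off by order $n^{-1/2}$ at a fixed horizon $T$. It also proves fast transfer when $T$ grows slowly with $n$. Wen et al. [2] extend the range to $T\asymp n^\gamma$ with $\gamma<1/2$, and show that reusing the proxy's optimum is fast only in this range. The proxy must therefore be wider than $T^2$.

The leading error in [1] is a *centered* fluctuation of the sketch. This suggests that much of the width only averages out noise, which independent seeds could also do. We ask how much of the width is needed as width. Three quantities enter.

- **Proxy width** $n$: the number of features that are ever trained together.
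- **Total width** $N=mn$: the number of features in $m$ independent proxies.
- **Minimax HP gap** $\mathfrak b(n,m,T)$: the accuracy with which the best rule locates the infinite-width optimum from these proxies.

Seeds replace width if $\mathfrak b\asymp N^{-1/2}$ for every $m$. Averaging loss curves does not achieve this, because every proxy has the same finite-width bias. The question is whether that bias can be removed without amplifying the noise.

### 1.1. Our Contributions

**Width one at short and long horizons.** For fixed $T$, a collection of $N$ single-feature models gives HP gap $O_p(N^{-1/2})$ (Theorem 1). Under a power-law spectrum it also locates the stability edge $2/\lambda_{\max}$ to within $O_p(N^{-1/2})$. Width one is therefore rate-optimal again once $T\ge\sqrt N$ (Theorem 2).

**A critical width.** Between these ranges, width matters. Take eigenvalues $\lambda_k\approx k^{-\alpha}$ and target coefficients $b_k^2\approx k^{-\beta}$, and put $\rho=(\beta-1)/\alpha$ and
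$$n_c(T)=(T/\log T)^{1/\alpha}.$$
For $\rho<2$, Theorems 3 and 4 give
$$
\begin{aligned}
n\ge C\,n_c(T)&:\quad \mathfrak b\asymp (mn)^{-1/2}&&\text{for every }m,\\
n\le c\,n_c(T)&:\quad \mathfrak b\ge T^{-1-\varepsilon}&&\text{for every }m\le T^{\kappa}.
\end{aligned}
$$
Here $\varepsilon,\kappa>0$ are arbitrary and $c$ depends on them. For $\rho\ge2$ the second line is unchanged, and the upper bound in the first has an extra factor $T^{\rho-2+\varepsilon}$.

**Implications.** Given enough seeds, proxies of width $n$ serve horizons up to order $n^\alpha\log n$, compared with $\sqrt n$ in [2]. The lower bound covers every way of using the proxies' loss landscapes, including other optimizers, longer runs and fitted scaling laws.

## 2. Problem Setting

We use the model of [1]. The covariance $\Sigma$ on $\ell^2(\mathbb N)$ is trace class with eigenvalues $\lambda_k$, and the target $b$ has coordinates $b_k$ in its eigenbasis. A proxy has i.i.d. features $z_1,\dots,z_n\sim \mathcal N(0,\Sigma)$ and loss
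$$L_n(\theta)=\tfrac12\Big\|b-\tfrac1{\sqrt n}\sum_r\theta_rz_r\Big\|^2=\tfrac12\|b\|^2-\tfrac1{\sqrt n}v^\top\theta+\tfrac1{2n}\theta^\top K\theta,$$
where $K_{rs}=\langle z_r,z_s\rangle$ and $v_r=\langle z_r,b\rangle$. Let $A_n=\frac1n\sum_r z_r\otimes z_r$. After $T$ steps of GD from zero, the losses at finite and infinite width are
$$L_{n,T}(\eta)=\tfrac12\langle b,(I-\eta A_n)^{2T}b\rangle,\qquad L_{\infty,T}(\eta)=\tfrac12\langle b,(I-\eta\Sigma)^{2T}b\rangle .$$
The minimizer of $L_{\infty,T}$ is denoted $\eta_{\infty,T}$.

A *transfer rule* is a possibly randomized function $\hat\eta$ of the loss functions of $m$ independent proxies, that is, of $\|b\|^2$ and $(K^{(i)},v^{(i)})_{i\le m}$. These data determine every training run on the proxies. Conversely, they can be read off from $n+1$ gradients per proxy and one loss value. The rule does not see the features themselves. Nor does it see inner products between features of different proxies, since these would assemble the width-$N$ model.

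## 3. Pooled Transfer under Fixed Time Horizon

Write $\mu_j=\langle b,\Sigma^jb\rangle$. Averaging over seeds fails already at $T=1$. Since $\mathbb EA_n^2=\Sigma^2+(\Sigma^2+\Sigma\operatorname{tr}\Sigma)/n$,
$$\arg\min_\eta\mathbb EL_{n,1}(\eta)=\frac{\mu_1}{\mu_2+(\mu_2+\mu_1\operatorname{tr}\Sigma)/n}<\frac{\mu_1}{\mu_2}=\eta_{\infty,1}.$$
A nonlinear combination of the proxies removes this bias at every width.

**Theorem 1 (Fixed horizon).** *Fix $T$, $\Sigma$ and $b$. Suppose $b$ has nonzero projections on eigenspaces of two distinct positive eigenvalues. There is a rule such that, for arbitrary $n\ge1$, as $N\to\infty$,*
$$\hat\eta-\eta_{\infty,T}=O_p(N^{-1/2}),\qquad L_{\infty,T}(\hat\eta)-L_{\infty,T}(\eta_{\infty,T})=O_p(N^{-1}).$$

These are the rates proved in [1] for one proxy of width $N$. The constants depend on $T$, and this dependence hides the role of width.

## 4. Pooled Transfer under Growing Time Horizon

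If the spectrum were known exactly, there would be nothing to tune. We therefore allow an arbitrarily small fixed relative error in the power laws of [1].

**Assumption 1 (Approximate source-capacity condition).** Fix $\alpha,\beta>1$ and $0<\delta\le1/4$. The pair $(\Sigma,b)$ belongs to the class $\mathcal P$ defined by
$$|k^{\alpha}\lambda_k-1|\le\delta,\qquad |k^\beta b_k^2-1|\le\delta\qquad(k\ge1).$$

Rules may depend on $\alpha,\beta,\delta,n,m,T$. Define
$$\mathfrak b(n,m,T)=\inf\Big\{r:\ \text{some rule has }\ \inf_{\mathcal P}\mathbb P\big(|\hat\eta-\eta_{\infty,T}|\le r\big)\ge\tfrac23\Big\}.$$
Throughout this section $T\ge T_0$. Constants, including $T_0$, depend only on $\alpha,\beta,\delta$, and on $\varepsilon,\kappa$ where these appear. All $O_p$ bounds are uniform over $\mathcal P$ and over the stated range of $n,m,T$.

**Theorem 2 (Every width).** *For all $n,m\ge1$ there is an estimator with $\hat\lambda_1-\lambda_1=O_p(N^{-1/2})$, and*
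$$cN^{-1/2}\le\mathfrak b(n,m,T)\le C\big(N^{-1/2}+T^{-1}\big).$$

The optimum lies just below the edge $2/\lambda_1$. Its position on scales finer than $1/T$ depends on the part of the target carried by eigenvalues of order $1/T$. Measuring that part takes width.

**Theorem 3 (Above the critical width).** *Let $\rho<2$ and $n\ge Cn_c(T)$. For every $m\ge1$ there is a rule with*
$$\hat\eta-\eta_{\infty,T}=O_p(N^{-1/2}).$$
*If $N\ge T^2$, it also satisfies $L_{\infty,T}(\hat\eta)-L_{\infty,T}(\eta_{\infty,T})=O_p(T^{1-\rho}/N)$.*

*For $\rho\ge2$, $\varepsilon\in(0,1)$ and $n\ge Cn_c(T)$, there is a rule with $\hat\eta-\eta_{\infty,T}=O_p(T^{\rho-2+\varepsilon}N^{-1/2})$.*

The fast-transfer benchmark in [1] is the first-order fluctuation of the loss. At width $N$ its size is at least of order $T^{-\rho}N^{-1/2}$ [1, Theorem 3]. For $\rho<2$, our suboptimality is negligible against this benchmark as soon as $N\gg T^2$, although no model wider than $n$ is built.

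**Theorem 4 (Below the critical width).** *Let $\ell=\log(eN)$ and $T_*=(n+\ell)^\alpha\ell^2$. If $T_*\le cT\log T$, then*
$$\mathfrak b(n,m,T)\ge \frac cT\exp(-CT_*/T).$$

In particular, $\mathfrak b\asymp N^{-1/2}+T^{-1}$ whenever $T\ge T_*$.

**Corollary 5 (Critical width).** *For all $\varepsilon,\kappa>0$ there is $c>0$ such that $\mathfrak b\ge T^{-1-\varepsilon}$ whenever $n\le cn_c(T)$ and $m\le T^\kappa$. Consequently, for $\rho<2$, the quantity*
$$\sup_{m\ge1}\sqrt{mn}\;\mathfrak b(n,m,T)$$
*is bounded for $n\ge Cn_c(T)$, and is at least $T$ for $n\le c'n_c(T)$ with a suitable $c'>0$.*

The form of $n_c$ has a simple explanation. Proxies of width $n$ estimate the resolvent of $\Sigma$ at the full rate outside a neighborhood of zero of size $n^{-\alpha}$. A contour avoiding that neighborhood crosses the negative axis, where the GD polynomial has size $e^{CT/n^\alpha}$. A relative error in the contribution of the small eigenvalues moves the optimum by only $1/T$ times that error. We can therefore afford $T/n^\alpha$ of order $\log T$.

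**Remark (Cost and scope).** Suppose a gradient at width $n$ costs $n^r$ with $r\ge1$. Reading all the proxies then costs $O(Nn^r)$, before postprocessing. At the critical width this is $o(TN^r)$, less than one training run at width $N$. Our results concern population GD, Gaussian sketches and exact arithmetic. For $\rho\ge2$ we do not determine the optimal power of $T$ in Theorem 3.

## Appendix A. Additional related works

The closest results are [1, 2], together with [5] for shallow linear networks. They study the optimum of a single proxy. The $1/n$ bias that survives seed averaging is computed in [1] and discussed in [2].

Removing the bias of a matrix inverse through a ratio of averaged determinants is the idea of determinantal averaging [6]; see [7] for an approach by shrinkage. We need such an estimate at complex arguments, with no error floor as $m\to\infty$. Kong and Valiant [8] estimate related spectral moments from few samples, and Koltchinskii [9] reduces bias by combining several sample sizes. In both settings the whole sample is available, which here would mean the width-$N$ model. The instability of extrapolating a regression bias curve is studied in [10].

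Several of our tools are classical. Second moments of Wishart minors appear in [11]. Lower bounds by moment matching are standard in functional estimation, for example [12]. The damping factor in Lemma 7 is Carleman's device for analytic continuation. The identity behind Lemma 11 is the Paley–Wiener isometry for the positive definite cone [13]. We prove the versions we use.

## Appendix B. Notation and basic identities

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $(n)_j=n(n-1)\cdots(n-j+1)$. The $j$th elementary symmetric function of the eigenvalues of an operator is $e_j(\cdot)$. For a finite index set $I$, put $\lambda_I=\prod_{k\in I}\lambda_k$, and likewise for other sequences. A proxy can be represented as
$$K=\sum_k\lambda_kg_kg_k^\top,\qquad v=\sum_k\sqrt{\lambda_k}\,b_kg_k,\qquad g_k\overset{\rm iid}\sim\mathcal N(0,I_n).$$

Let $\Sigma^\perp$ be the compression of $\Sigma$ to $b^\perp$. Its ordered eigenvalues are at most those of $\Sigma$. The observable matrix $K^\perp=K-vv^\top/\|b\|^2$ is the Gram matrix of the projected features, which have law $\mathcal N(0,\Sigma^\perp)$. Define the entire functions
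$$D(t)=\det(I+t\Sigma),\qquad D_b(t)=\|b\|^2\det(I+t\Sigma^\perp).$$
By Cramer's rule,
$$R(t):=\sum_k\frac{b_k^2}{1+t\lambda_k}=\frac{D_b(t)}{D(t)}.\tag{1}$$

We next write the optimum as a fixed point. On $\mathcal E=[4/5,8/3]$, put
$$\Psi(\eta)=\sum_{k\ge2}\lambda_kb_k^2(1-\eta\lambda_k)^{2T-1},\qquad \Phi(\eta)=\varphi\big(\lambda_1,b_1^2,\Psi(\eta)\big),$$
where $\varphi(x,y,\psi)=x^{-1}\big[1+(\psi/(xy))^{1/(2T-1)}\big]$.

**Lemma 6 (The infinite-width optimum).** *The following hold uniformly over $\mathcal P$ for $T\ge T_0$.*

1. *For $\eta\in\mathcal E$, the triple $(\lambda_1,b_1^2,\Psi(\eta))$ lies in a box $\mathcal B=[\frac34,\frac54]^2\times[cT^{-\rho-1},CT^{-\rho-1}]$. On $\mathcal B$,*
$$\varphi\in\mathcal E,\qquad-\partial_x\varphi\asymp1,\qquad|\partial_y\varphi|\le C,\qquad\partial_\psi\varphi\asymp T^\rho .$$
2. *The optimum lies in $\mathcal E$ and equals $\lambda_1^{-1}\big(2-\frac{(\rho+1)\log T+O(1)}{2T}\big)$. For all $\eta\in\mathcal E$,*
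$$\tfrac23|\eta-\Phi(\eta)|\le|\eta-\eta_{\infty,T}|\le2|\eta-\Phi(\eta)|.\tag{2}$$
3. *If $\eta\in\mathcal E$ and $|\eta-\eta_{\infty,T}|\le M/T$, then $L_{\infty,T}''(\eta)\le C_MT^{1-\rho}$.*

**Proof.** For $k\ge2$ we have $\lambda_k\le5/8$, so $\eta\lambda_k\le5/3$. Terms with $\eta\lambda_k>1/2$ are bounded in number and exponentially small in $T$. The others satisfy $e^{-2\eta\lambda_k}\le1-\eta\lambda_k\le e^{-\eta\lambda_k}$. Integral comparison gives $\sum_kk^{-u}e^{-cTk^{-\alpha}}\asymp T^{-(u-1)/\alpha}$ for $u>1$. Hence $\Psi\asymp T^{-\rho-1}$ and $|\Psi'|\le CT^{-\rho-1}$. On $\mathcal B$,
$$(\psi/(xy))^{1/(2T-1)}=1-\frac{(\rho+1)\log T+O(1)}{2T},$$
and part 1 follows by differentiation.

It follows that $\Phi$ maps $\mathcal E$ into itself with $|\Phi'|\le C/T\le1/2$. The loss is strictly convex, and
$$L'_{\infty,T}(\eta)=T\big[\lambda_1b_1^2(\eta\lambda_1-1)^{2T-1}-\Psi(\eta)\big].$$
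So the fixed point of $\Phi$ is $\eta_{\infty,T}$, which gives part 2. For part 3, differentiate once more and note that $(\eta\lambda_1-1)^{2T-2}\le C_MT^{-\rho-1}$ in the stated window. ∎

## Appendix C. Fixed-horizon pooling

**Proof of Theorem 1.** The pairs $(K^{(i)}_{rr},v^{(i)}_r)$ are $N$ independent copies of $(\|z\|^2,\langle b,z\rangle)$. For small $t$, tilting the law of $z$ by $e^{t\|z\|^2/2}$ changes its covariance to $\Sigma(I-t\Sigma)^{-1}$. Therefore
$$\frac{\mathbb E[\langle b,z\rangle^2e^{t\|z\|^2/2}]}{\mathbb E[e^{t\|z\|^2/2}]}=\sum_{j\ge0}\mu_{j+1}t^j .$$
Comparing coefficients expresses $\mu_1,\dots,\mu_{2T}$ as polynomials in finitely many moments of the pair. Substituting sample moments estimates them with error $O_p(N^{-1/2})$.

The optimum is a root of
$$F(\eta)=\sum_{j=0}^{2T-1}\binom{2T-1}{j}(-\eta)^j\mu_{j+1}.$$
By hypothesis, $F'(\eta)=-(2T-1)\sum_kb_k^2\lambda_k^2(1-\eta\lambda_k)^{2T-2}<0$ for all real $\eta$, and $\mu_{2T}>0$. Thus $F$ has degree $2T-1$ and exactly one real root, which is simple. With probability tending to one the estimated polynomial has the same property. Take its real root as $\hat\eta$. The implicit function theorem gives the first claim, and Taylor's theorem gives the second. ∎

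## Appendix D. What width-one proxies reveal

**Lemma 7 (Determinant coefficients from norms).** *Let $\Sigma'$ be a covariance with eigenvalues at most $2k^{-\alpha}$. Then $e_j(\Sigma')\le(C/j)^{\alpha j}$. From $N$ independent copies of $\|z\|^2$, $z\sim\mathcal N(0,\Sigma')$, one can build estimators with*
$$\|\tilde e_j-e_j(\Sigma')\|_2\le N^{-1/2}(C/j)^{\alpha j}\qquad(j\ge1).$$

**Proof.** In this proof $D(t)=\det(I+t\Sigma')$. We have
$$\log|D(t)|\le\int_0^\infty\log(1+2|t|x^{-\alpha})\,dx=C_0|t|^{1/\alpha}.$$
Cauchy's estimate on $|t|=j^\alpha$ gives the first claim.

*On the imaginary axis.* The function $\phi(y)=\mathbb Ee^{-iy\|z\|^2/2}$ satisfies $D(iy)=\phi(y)^{-2}$. Hence $|\phi(y)|\ge a(y):=e^{-C_0|y|^{1/\alpha}/2}$. Let $\hat\phi$ be the empirical version of $\phi$. Set $D^\circ(iy)=\hat\phi(y)^{-2}$ if $|\hat\phi(y)|\ge a(y)/2$, and $D^\circ(iy)=0$ otherwise. In both cases $|D^\circ-D|\le6a^{-3}|\hat\phi-\phi|$, so
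$$\|D^\circ(iy)-D(iy)\|_2\le6N^{-1/2}e^{3C_0|y|^{1/\alpha}/2}.$$

*Off the axis.* Because $\alpha>1$, we can choose $A>0$ with $A\cos\frac\pi{2\alpha}=2C_0$. The function $G(t)=\exp(-At^{1/\alpha})$ is holomorphic for $\operatorname{Re}t>0$. On the closed half-plane it is continuous and satisfies $|G(t)|\le e^{-2C_0|t|^{1/\alpha}}$. Cauchy's formula gives
$$D(t)=\frac1{2\pi G(t)}\int_{\mathbb R}\frac{D(iy)G(iy)}{t-iy}\,dy\qquad(\operatorname{Re}t>0).$$
Define $D^\circ(t)$ by inserting $D^\circ(iy)$ in this formula. Treat $\operatorname{Re}t<0$ in the same way, using $t\mapsto D(-t)$. Minkowski's inequality and then Cauchy–Schwarz in $y$ yield
$$\|D^\circ(t)-D(t)\|_2\le CN^{-1/2}e^{A|t|^{1/\alpha}}|\operatorname{Re}t|^{-1/2}.$$
The last factor is integrable on circles. Take
$$\tilde e_j=\operatorname{Re}\frac1{2\pi i}\oint_{|t|=j^\alpha}D^\circ(t)\,t^{-j-1}dt.$$
Its $L^2$ error is at most $CN^{-1/2}e^{Aj}j^{-\alpha j}$. ∎

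Apply Lemma 7 to the diagonals of the matrices $K^{(i)}$ and $K^{(i)\perp}$. This gives estimators $\tilde e_j$ of $e_j(\Sigma)$ and $\tilde e_j^\perp$ of $e_j(\Sigma^\perp)$. Put $\tilde e_0=\tilde e_0^\perp=1$.

**Lemma 8 (The top mode).** *There are estimators $\hat\lambda_1,\hat b_1^2\in[\frac34,\frac54]$ of $\lambda_1,b_1^2$ with errors $O_p(N^{-1/2})$.*

**Proof.** Let $\tilde D=\sum_j\tilde e_jt^j$ and $\tilde D_b=\|b\|^2\sum_j\tilde e_j^\perp t^j$. By Lemma 7, the errors of $\tilde D$, $\tilde D'$ and $\tilde D_b$ are $O_p(N^{-1/2})$ uniformly on $|t|\le2$.

For $x\in[\frac34,\frac54]$, the product $\prod_{k\ge2}(1-\lambda_k/x)$ is bounded below. Hence $|D(-1/x)|\ge c|x-\lambda_1|$. A minimizer $\hat\lambda_1$ of $|\tilde D(-1/x)|$ on this interval therefore has the stated accuracy.

Taking residues in (1) gives $b_1^2=\lambda_1D_b(-1/\lambda_1)/D'(-1/\lambda_1)$, and the denominator is bounded below. Substitute the estimates and clip the result to $[\frac34,\frac54]$. ∎

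**Proof of Theorem 2.** For the upper bound, take $\hat\eta=\hat\lambda_1^{-1}\big(2-\frac{(\rho+1)\log T}{2T}\big)$ and use Lemmas 6 and 8.

For the lower bound, compare the exact power law with the model in which only $\lambda_1$ is changed, to $1+\delta N^{-1/2}$. The Kullback–Leibler divergence between the laws of all $N$ features is at most $\delta^2/4$. By Pinsker's inequality, the laws of the observations are within total variation $1/4$. The function $\Psi$ is the same in both models. Lemma 6(1) and (2) then separate the two optima by $cN^{-1/2}$. No rule can be closer than half this distance with probability $2/3$ under both models. ∎

## Appendix E. Pooling above the critical width

The error in Lemma 7 is exponentially larger than $e_j$ itself. We therefore use it only for high-order coefficients, and use minors of the proxies for the rest. With $q=\lfloor n/2\rfloor$, define
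$$\hat D(t)=\frac1m\sum_{i=1}^m\sum_{j\le q}\frac{e_j(K^{(i)})}{(n)_j}t^j+\sum_{j>q}\tilde e_jt^j .$$
Define $\hat D_b$ as $\|b\|^2$ times the same expression formed from $K^{(i)\perp}$ and $\tilde e_j^\perp$.

### E.1. Second moments of minors

For $|I|\le q$, let $\Pi_I$ be the projection onto $\{g_k:k\in I\}^\perp$. Set
$$X_I=\frac{\det(g_k^\top g_l)_{k,l\in I}}{(n)_{|I|}},\qquad M_I=\frac{X_I\Pi_I}{n-|I|}.$$
By Gram–Schmidt, $X_I$ is a product of independent variables $\chi^2_{n-i}/(n-i)$, $0\le i<|I|$. By Cauchy–Binet, $e_j(K)/(n)_j=\sum_{|I|=j}\lambda_IX_I$, which has mean $e_j(\Sigma)$. The same argument applies to $K^\perp$ and $\Sigma^\perp$.

For summable complex weights $a=(a_I)$ on finite sets, define the seminorm
$$\|a\|_*^2=\sum_{1\le|S|\le q}|S|!\,(6/n)^{|S|}\Big|\sum_{I\supseteq S}a_I\Big|^2 .$$

**Lemma 9 (Variance of weighted minors).** *We always have $\|a\|_*\le\sum_I2^{|I|}|a_I|$. If $n\ge2$ and $a$ is supported on $|I|\le q$, then*
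$$\operatorname{Var}\Big(\sum_Ia_IX_I\Big)\le\|a\|_*^2,\qquad n\,\mathbb E\Big\|\sum_Ia_IM_I\Big\|_F^2\le\Big|\sum_Ia_I\Big|^2+\|a\|_*^2 .$$

**Proof.** For $s\le q$ we have $s!(6/n)^s\le3^s$. A unit weight at $I$ thus has squared seminorm at most $4^{|I|}$, which gives the first claim.

Let $S=I\cap I'$ and $r=|S|$, and condition on $(g_k)_{k\in S}$. Then $(X_I,M_I)$ and $(X_{I'},M_{I'})$ are independent, and both have conditional mean $(X_S,M_S)$. For $X_I$ this follows from Gram–Schmidt. For $M_I$, rotation invariance makes the conditional mean a multiple of $\Pi_S$, and its trace is $X_S$. Hence
$$\mathbb EX_IX_{I'}=\frac{(n+1)(n+2)}{(n+1-r)(n+2-r)},\qquad n\,\mathbb E\operatorname{tr}(M_IM_{I'})=\frac n{n-r}\,\mathbb EX_IX_{I'} .$$
These equal $\mathbb EU^{-r}$ for $U\sim\mathrm{Beta}(n+1,2)$ and $U\sim\mathrm{Beta}(n,3)$, respectively. Expanding $U^{-r}=(1+(U^{-1}-1))^r$ writes each as $\sum_{S'\subseteq I\cap I'}\gamma_{|S'|}$, with
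$$\gamma_s=\frac{(s+1)!}{(n)_s}\qquad\text{and}\qquad\gamma_s=\frac{(s+2)!}{2(n-1)_s},$$
respectively. In both cases $\gamma_0=1$ and $0\le\gamma_s\le s!(6/n)^s$ for $s\le q$. Summing against $a_I\bar a_{I'}$ gives $\sum_S\gamma_{|S|}|\sum_{I\supseteq S}a_I|^2$. In the scalar case, the term $S=\emptyset$ is the squared modulus of the mean. ∎

### E.2. The pooled resolvent

Call $t\in\mathbb C$ *admissible* if $|1+t\lambda_k|\ge(1+|t|\lambda_k)/40$ for all $k$.

**Proposition 10 (Pooled resolvent bound).** *There is $c_0>0$ such that, for all $m\ge1$ and all admissible $t$ with $1\le|t|\le c_0n^\alpha$,*
$$\Big\|\frac{\hat D(t)}{D(t)}-1\Big\|_2\le\frac{C|t|^{1/(2\alpha)}}{\sqrt N},\qquad\Big\|\frac{\hat D_b(t)-R(t)\hat D(t)}{D(t)}\Big\|_2\le\frac{CR(|t|)}{\sqrt N}.$$

**Proof.** Put $p_k=t\lambda_k/(1+t\lambda_k)$ and $w_I=t^{|I|}\lambda_I/D(t)$, so that $\sum_{I\supseteq S}w_I=p_S$. By admissibility, both $\sum_k|p_k|$ and $\sigma:=\sum_k|p_k|^2$ are at most $C|t|^{1/\alpha}$. Moreover,
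$$|R(t)|+\sum_kb_k^2|p_k||1-p_k|\le CR(|t|).\tag{3}$$
For small $c_0$ we have $\sigma\le n/12$ and $|D(t)|^{-1}=\prod_k|1-p_k|\le e^n$. For any given constant $C$, we can also arrange $\sum_{j\ge q}(C|t|/j^\alpha)^j\le e^{-2n}$. Lemma 7 then has two consequences:

- The coefficients with $j>q$ contribute at most $CN^{-1/2}e^{-n}$ to either norm.
- $\sum_{|I|\ge q}2^{|I|}|w_I|\le e^{-n}$. So when $|a_I|\le C|w_I|$, truncating $a$ to $|I|\le q$ or to $|I|<q$ changes $\|a\|_*$ and $\sum_Ia_I$ by at most $Ce^{-n}$.

Since $R(|t|)\ge c/|t|$, we have $|t|e^{-n}\le Cn^{-1/2}R(|t|)$. Errors of this size can be absorbed.

The coefficients with $j\le q$ are averages of $m$ independent unbiased estimators. Let $\Delta$ and $\Delta_b$ be the degree-$q$ polynomials contributed by one proxy. It remains to show
$$\operatorname{Var}(\Delta/D)\le C|t|^{1/\alpha}/n,\qquad \operatorname{Var}\big((\Delta_b-R\Delta)/D\big)\le CR(|t|)^2/n .$$
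The first bound follows from Lemma 9, because $\Delta/D=\sum_{|I|\le q}w_IX_I$ and
$$\|w\|_*^2\le\sum_{s\ge1}(6\sigma/n)^s\le12\sigma/n.$$

For the second, apply Cauchy–Binet with the extra vector $v$:
$$\|b\|^2\,\frac{e_j(K^\perp)}{(n)_j}=\|b\|^2\sum_{|I|=j}\lambda_IX_I-\sum_{|I|=j-1}\lambda_I\,v^\top M_Iv .$$
Expand $v$. We have $M_Ig_k=0$ for $k\in I$, and $g_k^\top M_Ig_k=X_{I\cup\{k\}}$ otherwise. Using $R=\sum_kb_k^2(1-p_k)$, we obtain
$$\frac{\Delta_b-R\Delta}D=\sum_kb_k^2\sum_{|I|\le q}w_I(p_k-1_{k\in I})X_I-\sum_{k\ne l}b_kb_lU_{kl},\tag{4}$$
where
$$U_{kl}=t\sqrt{\lambda_k\lambda_l}\;g_k^\top\Big(\sum_{|I|<q,\ k,l\notin I}w_IM_I\Big)g_l .$$

*Diagonal terms.* For $a_I=w_I(p_k-1_{k\in I})$ we have $\sum_{I\supseteq S}a_I=-(1-p_k)p_S1_{k\in S}$. Therefore
$$\|a\|_*^2\le|p_k|^2|1-p_k|^2\,\frac6n\sum_{s\ge1}s(6\sigma/n)^{s-1}\le\frac{24}n|p_k|^2|1-p_k|^2 .$$
By Lemma 9, the triangle inequality and (3), the first sum in (4) has standard deviation at most $Cn^{-1/2}R(|t|)$.

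*Off-diagonal terms.* For $a_I=w_I1_{k,l\notin I}$ we have $\sum_{I\supseteq S}a_I=(1-p_k)(1-p_l)p_S1_{k,l\notin S}$. The matrix in $U_{kl}$ is independent of $g_k$ and $g_l$. Lemma 9 thus gives
$$\|U_{kl}\|_2\le Cn^{-1/2}|t|\sqrt{\lambda_k\lambda_l}\,\big(|1-p_k||1-p_l|+e^{-n}\big).$$
The variable $U_{kl}$ is odd in $g_k$ and in $g_l$, and even in every other $g_j$. Distinct unordered pairs are therefore orthogonal. Since $|t|\lambda_k|1-p_k|^2=|p_k||1-p_k|$, (3) bounds the $L^2$ norm of the second sum in (4) by $Cn^{-1/2}R(|t|)$. ∎

### E.3. Proof of Theorem 3

If $N<T^2$, the rule of Theorem 2 suffices. Assume $N\ge T^2$. Fix $0<\theta<\min(\rho,1)$ and $\gamma\in(0,1)$, to be chosen at the end. Put $h=\gamma\log T/(7T)$.

*The contour.* Let $\Gamma$ be the positively oriented triangle with vertices $-h$ and $\zeta_\pm=0.7\pm0.1i$. It encloses every eigenvalue except $\lambda_1$. Since $R(-1/\zeta)=\sum_kb_k^2\zeta/(\zeta-\lambda_k)$,
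$$\Psi(\eta)=\frac1{2\pi i}\oint_\Gamma(1-\eta\zeta)^{2T-1}R(-1/\zeta)\,d\zeta .\tag{5}$$
On the slanted sides $|\arg\zeta|\ge\arctan(1/7)$, and the vertical side is at distance at least $0.05$ from the spectrum. Hence $t=-1/\zeta$ is admissible on $\Gamma$. Also $1\le|t|\le20/h$, and $20/h\le c_0n^\alpha$ once $n\ge Cn_c(T)$. So Proposition 10 applies on all of $\Gamma$.

*The resolvent.* Since $\theta<\min(\rho,1)$, on $\Gamma$ we have
$$|R(t)|\le40R(|t|)\le40\sum_kb_k^2(|t|\lambda_k)^{-\theta}\le C_1|t|^{-\theta}.$$
Let $\hat R(t)$ be the projection of $\hat D_b/\hat D$ onto the disc of radius $C_1|t|^{-\theta}$, with $\hat R=0$ if $\hat D=0$. Split according to whether $|\hat D/D-1|\le1/2$. Proposition 10 and Chebyshev's inequality give
$$\mathbb E|\hat R(t)-R(t)|\le C|t|^{-\theta}\big(N^{-1/2}+|t|^{1/\alpha}/N\big)\le C|t|^{-\theta}N^{-1/2}.$$
The last step uses $|t|^{1/\alpha}\le CT\le C\sqrt N$.

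*The integral.* Let $\hat\Psi$ be the real part of (5) with $\hat R$ in place of $R$, clipped to the third factor of $\mathcal B$. For $\eta\in\mathcal E$ we have $|1-\eta\zeta_\pm|\le0.91$. By convexity the same bound holds on the vertical side. At $\zeta=-(1-s)h+s\zeta_\pm$ with $0\le s\le1$, convexity gives
$$|1-\eta\zeta|\le1+3h-0.09s,\qquad|\zeta|\le h+s .$$
Consequently
$$
\begin{aligned}
\mathbb E\sup_{\mathcal E}|\hat\Psi-\Psi|&\le\frac C{\sqrt N}\Big(e^{6Th}\int_0^1e^{-0.09Ts}(h+s)^\theta ds+0.91^{T}\Big)\\
&\le\frac{Ce^{7Th}}{\sqrt N\,T^{1+\theta}}=\frac{CT^{\gamma-1-\theta}}{\sqrt N}.
\end{aligned}
$$

*The rule.* The map $\hat\Phi(\eta)=\varphi(\hat\lambda_1,\hat b_1^2,\hat\Psi(\eta))$ is continuous from $\mathcal E$ to itself. Let $\hat\eta$ be its smallest fixed point. By Lemmas 6 and 8,
$$|\hat\eta-\eta_{\infty,T}|\le2\sup_{\mathcal E}|\hat\Phi-\Phi|=O_p\big(N^{-1/2}(1+T^{\rho-1-\theta+\gamma})\big).$$
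If $\rho<2$, choose $\theta>\rho-1$ and $\gamma\le1+\theta-\rho$. The error is then $O_p(N^{-1/2})$, which is $O_p(1/T)$. Lemma 6(3) and Taylor's theorem give the loss bound. If $\rho\ge2$, choose $\theta=1-\varepsilon/2$ and $\gamma=\varepsilon/2$. ∎

## Appendix F. The lower bound below the critical width

We perturb the target on small eigenvalues while preserving many of its spectral moments. A block of equal, larger eigenvalues adds an independent Wishart matrix to $K$. This smooths the law of a proxy enough to hide the perturbation.

### F.1. Derivatives of the Wishart density

Let $\nabla$ be the symmetric matrix of partial derivatives normalized by $\nabla\operatorname{tr}(\Xi W)=\Xi$ for symmetric $\Xi$. Let $\nabla^r$ be its $r$th matrix power.

**Lemma 11 (Wishart smoothing).** *Let $p$ be the density of an $n\times n$ standard Wishart matrix with $d\ge8(n+r+1)$ degrees of freedom, where $r\ge1$. Then, with an absolute constant $C$,*
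$$\int\|\nabla^rp\|_F\,dW\le n^{3/2}C^r.$$

**Proof.** By Cauchy–Schwarz it suffices to prove $\mathcal I_r:=\int\|\nabla^rp\|_F^2/p\le n^3C^{2r}$. On the positive definite cone, $p\propto(\det W)^{(d-n-1)/2}e^{-\operatorname{tr}W/2}$. Its derivatives through order $r$ vanish on the boundary. The Laplace transform of $\nabla^rp$ is therefore $\Theta^r\det(I+2\Theta)^{-d/2}$ for $\operatorname{Re}\Theta\succ-I/2$.

The multivariate gamma integral gives
$$\frac1{p(W)}\propto\int_{Q\succ0}e^{\operatorname{tr}((I-Q)W)/2}(\det Q)^{d/2-n-1}dQ .$$
Insert this in $\mathcal I_r$ and apply Plancherel's theorem for each $Q$. With $\Theta=(Q-I)/4+i\Xi$,
$$\mathcal I_r=c_{n,d}\iint\|\Theta^r\|_F^2\,|\det(I+2\Theta)|^{-d}(\det Q)^{d/2-n-1}\,d\Xi\,dQ .$$
This identity also holds for $r=0$, where $\mathcal I_0=n$. The weight, including $c_{n,d}$, is thus a probability density.

Substitute $4\Xi=(I+Q)^{1/2}Y(I+Q)^{1/2}$. The Jacobian is proportional to $\det(I+Q)^{(n+1)/2}$, and $Q$ and $Y$ become independent. Each has eigenvalue density proportional to $\prod_i\pi(x_i)\prod_{i<j}|x_i-x_j|$, with
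$$\pi_Q(x)=x^{d/2-n-1}(1+x)^{(n+1)/2-d}1_{x>0},\qquad\pi_Y(x)=(1+x^2)^{-d/2}.$$
Both weights are at least $3^{-d}$ on $[1,2]$ and at most $|x|^{-d/2}$ for $|x|\ge1$.

Expanding in Legendre polynomials shows that every polynomial $P$ of degree less than $n$ satisfies $|P(x)|\le(C|x|)^n\int_1^2|P|$ for $|x|\ge1$. So the conditional density of one eigenvalue given the others is at most $3^d(C|x|)^n|x|^{-d/2}$ for $|x|\ge1$. Since $2r+n-d/2\le-d/4-2$, the region $|x|>M$ contributes at most $2(3C)^dM^{-d/4}$ to its $2r$th moment. This is at most 1 for a large absolute $M$.

Hence $\mathbb E\|Q\|_{\rm op}^{2r}$ and $\mathbb E\|Y\|_{\rm op}^{2r}$ are at most $n(M^{2r}+1)$. The claim follows from independence and
$$\|\Theta^r\|_F^2\le n(1+\|Q\|_{\rm op})^{2r}(1+\|Y\|_{\rm op})^{2r}.\qquad∎$$

### F.2. Two models with matching moments

For $J\ge2$, define
$$\mathcal U=\{2,3\}\cup\{j^2:1\le j\le J\},\qquad P(x)=\prod_{u\in\mathcal U}(1-x/u),\qquad\omega_u=-1/P'(u).$$

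**Lemma 12 (Moment-matching weights).** *With absolute constants, $|\omega_u|\le C/u$, and*
$$\sum_u\omega_uu^r=0\quad(0\le r\le J),\qquad\Big|\sum_u\omega_uue^{-\tau u}\Big|\ge e^{-C/\tau}\quad(0<\tau\le\tfrac12).$$

**Proof.** Up to a constant factor, the moment sums are divided differences of order $J+1$ of polynomials of degree at most $J$. They therefore vanish. For $u=j^2$,
$$\prod_{i\le J,\ i\ne j}|1-j^2/i^2|=\frac{(J+j)!(J-j)!}{2(J!)^2}\ge\frac12,\qquad|1-u/2||1-u/3|\ge cu^2 .$$
Hence $|P'(u)|\ge cu$. For $u=2,3$ the same bound holds because $\prod_{i\ge1}|1-u/i^2|$ converges to a positive limit.

Let $E_1,E_2,\dots$ be independent standard exponentials. The sum $\sum_{u\in\mathcal U}E_u/u$ has Laplace transform $1/P(-s)=\sum_u\omega_u/(s+u)$. Its density is thus $f(\tau)=\sum_u\omega_ue^{-\tau u}$. The density of $E_1+E_2/2$ is $2(e^{-x}-e^{-2x})$, which vanishes at zero and has derivative at least $1/4$ on $(0,1/2]$. The remaining sum is stochastically dominated by $\sum_{j\ge1}E_j/j^2$. Therefore
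$$f'(\tau)\ge\tfrac14\,\mathbb P\Big(\sum_{j\ge1}E_j/j^2<\tau\Big).$$
Let $k=\lceil4/\tau\rceil$. By Markov's inequality, the terms $j>k$ sum to less than $\tau/2$ with probability at least $1/2$. The terms $j\le k$ sum to at most $\tau/2$ if each $E_j\le2j^2/k^2$. That event has probability at least $\prod_{j\le k}j^2/(2k^2)\ge(2e^2)^{-k}$. ∎

**The construction.** We choose constants in this order: $C_\delta$ large, $c_1$ small, $\vartheta$ small, $C_2$ large, $c_2$ small. Put
$$J=\lceil C_2\ell\rceil,\quad d=8(n+J+2),\quad k_0=\lceil C_\delta d\rceil,\quad\bar\lambda=k_0^{-\alpha},\quad x_*=\frac{c_2}{\max(T,T_*)} .$$
Since $J^2k_0^\alpha\le CT_*$, a small $c_2$ ensures $x_*J^2\le\vartheta\bar\lambda$. For $u\in\mathcal U$ let
$$k_u=(x_*u)^{-1/\alpha},\qquad I_u=\mathbb N\cap[k_u,\ k_u(1+c_1/\sqrt u)].$$

Consecutive nodes $u'<u$ satisfy $u/u'\ge1+1/(2\sqrt u)$, so the blocks $I_u$ are disjoint for small $c_1$. We also have $k_u\ge\vartheta^{-1/\alpha}k_0$ and $k_0\ge J\ge\sqrt u$. For small $\vartheta$, the defining intervals therefore lie beyond $k_0+d$ and have length at least 2. It follows that
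$$s_u:=\sum_{k\in I_u}k^{-\beta}\ge c(x_*u)^\rho/\sqrt u\ge cx_*^\rho/u .$$

Set $\lambda_k=\bar\lambda$ for $k_0\le k\le k_0+d$, set $\lambda_k=x_*u$ on $I_u$, and keep $\lambda_k=k^{-\alpha}$ elsewhere. The choices of $C_\delta$ and $c_1$ give $1\le k^\alpha\lambda_k\le1+\delta$. Define
$$\nu_k=c_3x_*^\rho\,\omega_u\,k^{-\beta}/s_u\quad(k\in I_u),\qquad\nu_k=0\ \text{ elsewhere}.$$
By Lemma 12, $|\nu_k|\le\delta k^{-\beta}$ for a small constant $c_3$. The targets $b_{k,s}=(k^{-\beta}+s\nu_k)^{1/2}$, $0\le s\le1$, thus give models in $\mathcal P$. Moreover,
$$\sum_k\nu_k\lambda_k^r=0\qquad(0\le r\le J).\tag{6}$$
In particular, $\|b\|^2$ does not depend on $s$. Also $\lambda_1=b_{1,s}=1$.

**Lemma 13 (Indistinguishability).** *The laws of $(K,v)$ at $s=0$ and $s=1$ are within total variation $1/(4m)$.*

**Proof.** Let $\mathsf e=\exp(i\operatorname{tr}(\Xi K)+iy^\top v)$, let $\chi_s=\mathbb E\,\mathsf e$, and put $V_k=(I-2i\lambda_k\Xi)^{-1}$. Gaussian integration gives
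$$\chi_s=\prod_k(\det V_k)^{1/2}\exp\big(-\tfrac12\lambda_kb_{k,s}^2\,y^\top V_ky\big).$$
Use $V_k=\sum_{r<J}(2i\lambda_k\Xi)^r+(2i\lambda_k\Xi)^JV_k$ together with (6):
$$\partial_s\chi_s=-\tfrac12\chi_s\sum_k\nu_k\lambda_k\,y^\top(2i\lambda_k\Xi)^JV_ky .$$
Inserting $g_k$ in the expectation multiplies the $k$th factor by $i\sqrt{\lambda_k}\,b_{k,s}V_ky$. Since $\nu_1=0$, it follows that
$$\partial_s\chi_s=\mathbb E\big[g_1^\top(I-2i\Xi)(2i\bar\lambda\Xi)^J\xi\;\mathsf e\big],\qquad\xi=\sum_k\frac{\nu_k\sqrt{\lambda_k}}{2b_{k,s}}\Big(\frac{\lambda_k}{\bar\lambda}\Big)^Jg_k .\tag{7}$$
On the support of $\nu$ we have $\lambda_k\le\vartheta\bar\lambda$, so $\mathbb E\|g_1\|\|\xi\|\le Cn\vartheta^J$.

Rotate the $(d+1)$-dimensional eigenspace of $\bar\lambda$ so that the target has one nonzero coordinate in it. Then $K=\bar\lambda W+K'$, where $W$ is standard Wishart with $d$ degrees of freedom and is independent of $(K',v,g_1,\xi)$. Integrating by parts in $W$ turns (7) into
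$$\partial_s\chi_s=\mathbb E\int g_1^\top\big[(-2\nabla)^Jp-\bar\lambda^{-1}(-2\nabla)^{J+1}p\big](W)\,\xi\;e^{i\operatorname{tr}(\Xi(\bar\lambda W+K'))+iy^\top v}\,dW .$$
By Lemma 11, this is the Fourier transform of a signed measure whose total variation norm is at most $Cn^{5/2}k_0^\alpha(C'\vartheta)^J$, with $C'$ absolute. Integrating over $s$ and using uniqueness of Fourier transforms gives the same bound for the distance between the two laws.

Take $\vartheta\le e^{-2}/C'$. Since $k_0^\alpha\le Cn^\alpha e^J$, the bound is at most $Cn^{\alpha+5/2}e^{-J}$, with $C$ independent of $C_2$. This is at most $1/(4m)$ when $C_2$ is large. ∎

### F.3. Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** By Lemma 13, the joint laws of the $m$ proxies under the two models are within total variation $1/4$. As in Theorem 2, it remains to separate the two optima.

Let $\eta\in\mathcal E$ be the optimum at $s=0$, and put $\tau=(2T-1)\eta x_*$. For small $c_2$ we have $\tau\le1/2$ and $1/\tau\le C(1+T_*/T)$. The functions $\Psi$ of the two models differ by
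$$\Psi_1(\eta)-\Psi_0(\eta)=c_3x_*^{\rho+1}\sum_u\omega_uu\,(1-\eta x_*u)^{2T-1}.$$
For $M\ge1$ and $0\le x\le M$ we have $|e^{-x}-(1-x/M)^M|\le x^2e^{-x}/M$. Replacing each power by $e^{-\tau u}$ therefore changes the sum by at most
$$\frac CT\sum_u(\tau u)^2e^{-\tau u}\le\frac C{T\sqrt\tau}\le\frac{C\sqrt{\log T}}T .$$
By Lemma 12, the new sum has modulus at least $e^{-C/\tau}$. This is at least a constant times $T^{-1/2}$ if the constant in the hypothesis $T_*\le cT\log T$ is small. So it dominates the replacement error for $T\ge T_0$. Since $x_*\asymp\tau/T$ and $\tau^{\rho+1}\ge e^{-C/\tau}$,
$$|\Psi_1(\eta)-\Psi_0(\eta)|\ge cT^{-\rho-1}e^{-CT_*/T}.$$

The two models share $\lambda_1$ and $b_1$. Lemma 6(1) gives
$$|\eta-\Phi_1(\eta)|=|\Phi_0(\eta)-\Phi_1(\eta)|\ge cT^{-1}e^{-CT_*/T}.$$
Applying (2) to the model $s=1$ separates the optima by the same order. ∎

**Proof of Corollary 5.** Let $n\le cn_c(T)$ and $m\le T^\kappa$. For large $T$ we have $\ell\le(\kappa+2)\log T\le cn_c(T)$, and hence
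$$T_*\le(2c)^\alpha(\kappa+2)^2\,T\log T.$$
For small $c$, Theorem 4 gives $\mathfrak b\ge T^{-1-\varepsilon}$. Taking $m=T^5$ and $\varepsilon=1/2$ shows that the supremum is at least $T$. Its boundedness for $n\ge Cn_c(T)$ is Theorem 3. ∎
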